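# SHARP WEIGHT-AVERAGED PENALTY ERRORS FOR AN M-MATRIX OBSTACLE PROBLEM WITH INTERVAL COEFFICIENTS AND DOMINANT LOAD UNCERTAINTY

Claude

*Autonomous unpublished manuscript*

**Abstract.** S. Wang proved that an interior penalty method approximates the Pareto optimal solutions of a discrete obstacle problem with interval coefficients at the rate $O(\sqrt\mu)$, where $\mu$ is the penalty constant. We improve this rate for a zero obstacle and extremal coefficients which are ordered and independent of the unknown. If the vector of load widths avoids finitely many hyperplanes, the rate is $O(\mu)$ for all but finitely many Pareto weights. For weakly diagonally dominant $M$-matrices, under an explicit condition that the load uncertainty dominates, the error averaged over the weights is $O(\mu\log(1/\mu))$ in the normalized $1$-norm and $O(\mu^{3/4})$ in the normalized $2$-norm. For finite difference problems in $d$ dimensions satisfying the same conditions, it is $O(\mu^{1-\frac{d}{2d+2}(1-\frac1q)})$ in the normalized $q$-norm, $1<q\le\infty$. These averaged estimates need no strict complementarity, and the number of unknowns enters them only through the dominance condition. Test problems show that all three are sharp.

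## 1. Introduction

A discretized obstacle problem whose data are only known to lie in intervals can be written as

$$
\min_{x\in\mathbb R^n,\ x\le0}\ F(x,p)=\tfrac12x^\top A(p)x-b(p)^\top x, \tag{1}
$$

where $p$ is an interval vector, $A$ is symmetric and positive-definite, and $b$ is the load. Using order relations of the type in [6], Wang [15] replaced (1) by a problem with two objectives. Each weight $\lambda\in(0,1]$ then gives a Linear Complementarity Problem (LCP) with a solution $x^*(\lambda)$, and the interior penalty method of [14, 16] gives an approximation $x_\mu(\lambda)$. The main result of that work, [15, Theorem 4.3], is the estimate $\|x_\mu-x^*\|_2\le C\sqrt{n\mu}$.

For one fixed LCP the asymptotic rate is known. It is $\mu$ under strict complementarity and $\sqrt\mu$ otherwise [2, 12]. The constant in the first case depends on the unknown solution and deteriorates near degeneracy, so it gives no control along a Pareto front on which the contact set changes. A recent function space estimate for the logarithmic barrier in the Signorini problem is also of order $\sqrt\mu$ [5]. The improved rates in [7] concern a proximal iteration and exclude the logarithmic barrier. Interior point methods for $M$-matrices and for Pareto fronts are studied in [13] and [4], respectively, from the viewpoint of complexity.

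In this work we estimate the error along the whole Pareto front. Put

$$
|y|_q=n^{-1/q}\|y\|_q,\qquad \mathcal E_q(\mu)=\int_0^1|x_\mu(\lambda)-x^*(\lambda)|_q\,d\lambda .
$$

The theorem in [15] gives $\mathcal E_2(\mu)=O(\mu^{1/2})$. We assume that the extremal coefficients are ordered and independent of $x$, which is condition (A1) below. The proofs in [15] likewise treat them as constants. We first show that the rate is $O(\mu)$ outside a finite set of weights, unless the load widths lie on one of finitely many hyperplanes.

Our main result, Theorem 4.3, uses a further condition (A2), which requires an $M$-matrix structure and dominant load uncertainty. It states that

$$
\mathcal E_1(\mu)=O(\mu\log(1/\mu)),\qquad \mathcal E_2(\mu)=O(\mu^{3/4}).
$$

Together with Section 5, it also determines the worst-case order of $\mathcal E_q$, $q>1$, jointly in $\mu$ and $n$ for finite difference problems satisfying (A1) and (A2). On planar meshes it gives $\mathcal E_2=O(\mu^{5/6})$ and $\mathcal E_\infty=O(\mu^{2/3})$. No such improvement is possible for every individual weight.

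That degeneracy is exceptional in a parametrized family is an established idea. See [10] for nonlinear programs, [3] for free boundaries, and [1] for monotone families of LCPs with $M$-matrices. To our knowledge, the averaged rates above are new.

Section 2 collects estimates for $M$-matrices. Section 3 formulates the multi-objective problem and proves two properties of its solutions. The convergence rates are established in Section 4. Section 5 contains test problems which show the sharpness of the rates and the role of the assumptions.

## 2. Preliminaries

Vector inequalities, the positive part $y_+$ and the division $./$ are understood componentwise, and $e=(1,\dots,1)^\top$. We write $A\succeq A'$ if $A-A'$ is positive semi-definite.

Let $\mathcal M$ be the set of symmetric matrices with non-positive off-diagonal entries and non-negative row sums. For $A\in\mathcal M$ we have

$$
y^\top Az=\sum_{i<j}|A_{ij}|(y_i-y_j)(z_i-z_j)+\sum_i(Ae)_iy_iz_i. \tag{2}
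$$

A term-by-term comparison in (2) shows that

$$
y^\top Ay\le y^\top Aw\qquad\text{if } y=(w-te)_+ \text{ and } t\ge0. \tag{3}
$$

The three lemmas of this section are standard in nature. The second uses Nash's Fourier argument [9], and the third uses Stampacchia's truncation argument [11].

**Lemma 2.1.** *Let $A\in\mathcal M$ be positive-definite and $t\ge0$. If $(Aw)_i\le0$ whenever $w_i>t$, then $w\le te$.*

*Proof.* The right-hand side of (3) is non-positive, and so $y=0$. ∎

**Definition 2.2.** For an integer $d\ge1$ and $\gamma>0$, a matrix $A$ satisfies the Faber–Krahn inequality $FK(d,\gamma)$ if

$$
y^\top Ay\ge\gamma\,(n/k)^{2/d}\|y\|_2^2
$$

for every $y\in\mathbb R^n$ with exactly $k\ge1$ non-zero components.

Let $-\Delta_h$ be the $(2d+1)$-point Dirichlet Laplacian on $(0,1)^d$ with mesh size $h=1/N$, so that $n=(N-1)^d$.

**Lemma 2.3.** *If $A\succeq-a_0\Delta_h$ with $a_0>0$, then $A$ satisfies $FK(d,a_0/2)$.*

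*Proof.* Extend $y$ by zero to $\mathbb Z^d$. Its Fourier transform on $[-\pi,\pi]^d$ satisfies $|\hat y|^2\le k\|y\|_2^2$. Hence the cube $\|\xi\|_\infty\le\pi(2k)^{-1/d}$, whose normalized measure is $1/(2k)$, carries at most half of the integral of $|\hat y|^2$. Outside this cube the symbol $4h^{-2}\sum_l\sin^2(\xi_l/2)$ is at least $4h^{-2}(2k)^{-2/d}\ge(n/k)^{2/d}$. Parseval's identity gives the result. ∎

**Lemma 2.4.** *Let $A\in\mathcal M$, $A\succeq\alpha I$ with $\alpha>0$, and $\kappa\ge0$. Suppose that $w\ge0$ and $(Aw)_i\le\kappa$ whenever $w_i>0$. Then*

$$
|w|_2^2\le(\kappa/\alpha)|w|_1,\qquad |w|_1\le\kappa/\alpha. \tag{4}
$$

*If $A$ also satisfies $FK(d,\gamma)$, then, with $\delta=d/(d+2)$,*

$$
|w|_\infty\le\tfrac{d+2}{2}(\kappa/\gamma)^{\delta}|w|_1^{1-\delta}. \tag{5}
$$

*Proof.* Both parts of (4) follow from $w^\top Aw\le\kappa\|w\|_1$ and $|w|_1\le|w|_2$.

For (5) we may assume $w\ne0$, so that $\kappa>0$. For $0\le t<|w|_\infty$ let $y=(w-te)_+$ and $Y(t)=|y|_1$, and let $G(t)$ be the fraction of indices with $w_i>t$. The Cauchy–Schwarz inequality, $FK(d,\gamma)$ and (3) give

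$$
Y^2\le G|y|_2^2\le G^{1+2/d}\kappa Y/\gamma .
$$

Thus $-Y'=G\ge(\gamma Y/\kappa)^\delta$ except at finitely many points, that is, $-(Y^{1-\delta})'\ge(1-\delta)(\gamma/\kappa)^\delta$. Integration over $(0,|w|_\infty)$ yields (5). ∎

## 3. The multi-objective interval obstacle problem

The following assumption is in force throughout.

**(A1)** There are $p_*,p^*\in p$ which respectively minimize and maximize $F(x,\cdot)$ over $p$ for every $x\le0$, and $A(p^*)\succeq A(p_*)\succeq\alpha I$ for some $\alpha>0$.

Let $A_C=\frac12(A(p^*)+A(p_*))$ and $A_W=\frac12(A(p^*)-A(p_*))$, and define $b_C$ and $b_W$ in the same way. In the variable $v=-x\ge0$, the center and the width of the objective interval are

$$
F_C(v)=\tfrac12v^\top A_Cv+b_C^\top v,\qquad F_W(v)=\tfrac12v^\top A_Wv+b_W^\top v .
$$

In [15] the center has weight $\lambda$. The weight $1-\lambda$ is given either to the right end-point $F_C+F_W$ (the case $\theta=0$) or to the width (the case $\theta=1/2$). The weighted objective is therefore $\omega(F_C+\tau F_W)$, where

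$$
\omega=\begin{cases}1,&\theta=0,\\ \lambda,&\theta=1/2,\end{cases}\qquad \tau=\frac{1-\lambda}{\omega}.
$$

With $A_\tau=A_C+\tau A_W\succeq\alpha I$ and $b_\tau=b_C+\tau b_W$, the LCP of [15] becomes the following.

**Problem.** Find $u=u(\tau)=-x^*(\lambda)$ such that

$$
u\ge0,\qquad \sigma:=A_\tau u+b_\tau\ge0,\qquad u^\top\sigma=0. \tag{6}
$$

By strong convexity, (6) has exactly one solution for each $\tau\ge0$. We first show that degeneracy usually cannot persist as $\tau$ varies.

**Theorem 3.1.** *There is a finite union $\mathcal H$ of hyperplanes, depending only on $A_C$ and $A_W$, with the following properties.*

- *If $b_W\notin\mathcal H$, then for every $b_C$ we have $u+\sigma>0$ for all but finitely many $\tau\ge0$.*
- *If the off-diagonal entries of $A_C$ and $A_W$ are non-positive, then $\mathcal H$ contains no positive vector.*

*Proof.* Write $A=A_\tau$. For an index set $S$ and $j\notin S$, consider the linear form

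$$
\ell_\tau(z)=\det(A_{SS})\,\big(z_j-A_{jS}A_{SS}^{-1}z_S\big),
$$

with $\ell_\tau(z)=z_j$ if $S$ is empty. Its coefficients are polynomials in $\tau$, and the coefficient of $z_j$ is positive for $\tau\ge0$. Hence $\ell_\tau$ has a leading term $\tau^k\ell^*$ with $\ell^*\ne0$. Let $\mathcal H$ be the union of the kernels of these forms $\ell^*$ over all pairs $(S,j)$.

Suppose $u_j=\sigma_j=0$, and let $S$ be the support of $u$. Then $u_S=-A_{SS}^{-1}(b_\tau)_S$, and so $\ell_\tau(b_C+\tau b_W)=0$. The coefficient of $\tau^{k+1}$ in this polynomial is $\ell^*(b_W)$, which is non-zero if $b_W\notin\mathcal H$. This proves the first property.

In the second case, $A_{SS}$ is positive-definite with non-positive off-diagonal entries, so its inverse is entrywise non-negative. Then $\ell_\tau$ has non-negative coefficients for all $\tau\ge0$, and so does $\ell^*$. Thus $\ell^*(z)>0$ for $z>0$. ∎

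For uniform estimates we need a quantitative assumption. Put

$$
\bar b=\|(-b_C)_+\|_\infty,\qquad \Lambda=2+\tfrac14\log\big(n\|A_C\|_2/\alpha\big).
$$

**(A2)** We have $A_C\in\mathcal M$. There are $\rho,\varepsilon\ge0$ such that $E:=A_W-\rho A_C\in\mathcal M$, $|E_{ij}|\le\varepsilon|(A_C)_{ij}|$ for $i\ne j$, and

$$
g:=\min_i(b_W)_i-\varepsilon\bar b\Lambda>0. \tag{7}
$$

As an example, take the standard finite difference scheme for a diffusion-reaction operator. Let the positive diffusion coefficients on the edges, the non-negative reaction coefficients and the loads range over independent intervals. Then (A1) holds. The matrix conditions in (A2) also hold, with $\rho$ the least ratio of width to center among the diffusion and non-zero reaction coefficients, and $\rho+\varepsilon$ the largest such ratio among the diffusion coefficients. No smoothness is needed, and $\Lambda=O(\log(1/h))$ for bounded, uniformly elliptic coefficients.

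If the diffusion is known exactly, then $\varepsilon=0$. The same is true if it is known up to a common interval factor and there is no reaction term. In these cases (7) only says that $b_W>0$, and $g=\min_i(b_W)_i$ involves neither $n$ nor $b_C$.

The next theorem shows that, under (A2), the width of the objective controls a distance.

**Theorem 3.2.** *Assume (A2), and let $u$ solve (6). If $w\ge0$ and $(A_\tau w)_i\ge0$ whenever $u_i>0$, then*

$$
F_W(u+w)-F_W(u)\ge g\|w\|_1 .
$$

*Proof.* The left-hand side is at least $b_W^\top w+w^\top A_Wu$. We have $(1+\rho\tau)A_W=\rho A_\tau+E$ and $u^\top A_\tau w\ge0$. It is therefore enough to prove $w^\top Eu\ge-\varepsilon\bar b\Lambda\|w\|_1$, and we may assume $u,w\ne0$.

Let $\mathcal P$ be the set of ordered pairs $(i,j)$ with $(A_C)_{ij}\neq0$, $u_i<u_j$ and $w_i>w_j$. By (2) applied to $E$, the required inequality follows from

$$
\sum_{\mathcal P}D_{ij}\le\bar b\Lambda\|w\|_1,\qquad D_{ij}:=|(A_C)_{ij}|(u_j-u_i)(w_i-w_j). \tag{8}
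$$

Note that $A_\tau=(1+\rho\tau)A_C+\tau E\in\mathcal M$ and $|(A_\tau)_{ij}|\ge|(A_C)_{ij}|$. On the support of $u$ we have $(A_\tau u)_j=-(b_\tau)_j\le\bar b$. Hence (4) gives $\|u\|_1\le n\bar b/\alpha$, and in particular $\bar b>0$. Define

$$
t_0=\frac{\alpha\|w\|_1}{n\bar b}\ \le\ t_1=\frac{\|A_C\|_2\|w\|_1}{\bar b},\qquad J_{ij}=|(A_\tau)_{ij}|(u_jw_i-u_iw_j).
$$

For $t>0$ let $U_t=\{j:w_j<tu_j\}$, a subset of the support of $u$. If $j\in U_t$ and $i\notin U_t$, then $J_{ij}\ge0$. Since $J$ is antisymmetric,

$$
\begin{aligned}
Z(t):=\sum_{j\in U_t,\ i\notin U_t}J_{ij}&=\sum_{j\in U_t}\big[w_j(A_\tau u)_j-u_j(A_\tau w)_j\big]\\
&\le\bar b\sum_{j\in U_t}w_j\le\bar b\|w\|_1\min\{1,t/t_0\}.
\end{aligned} \tag{9}
$$

For $(i,j)\in\mathcal P$, the ratios $\phi_i=w_i/u_i$ and $\phi_j=w_j/u_j$ satisfy $0\le\phi_j<\phi_i\le\infty$. The term $J_{ij}$ occurs in $Z(t)$ whenever $\phi_j<t\le\phi_i$. The arithmetic-geometric mean inequality gives

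$$
(u_j-u_i)(w_i-w_j)\le\big(\sqrt{u_jw_i}-\sqrt{u_iw_j}\big)^2=(u_jw_i-u_iw_j)\tanh\Big(\tfrac14\log\frac{\phi_i}{\phi_j}\Big).
$$

Therefore $D_{ij}\le J_{ij}\min\{1,\frac14\log(\phi_i/\phi_j)\}$. We divide $\mathcal P$ into three classes.

**Case 1.** $\phi_i\le t_1$. Write $\log(\phi_i/\phi_j)=\int_{\phi_j}^{\phi_i}dt/t$. By (9), these pairs contribute at most

$$
\frac14\int_0^{t_1}Z(t)\frac{dt}t\le\frac14\bar b\|w\|_1\Big(1+\log\frac{t_1}{t_0}\Big).
$$

**Case 2.** $\phi_j<t_1<\phi_i$. These pairs contribute at most $Z(t_1)\le\bar b\|w\|_1$.

**Case 3.** $\phi_j\ge t_1$. Here $D_{ij}\le\|A_C\|_2w_iw_j/t_1$. Each unordered pair occurs at most once, so these pairs contribute at most $\frac12\bar b\|w\|_1$.

Since $t_1/t_0=n\|A_C\|_2/\alpha$, the three bounds together prove (8). ∎

## 4. The interior penalty method for (6)

In terms of $u_\nu=-x_\mu(\lambda)$ and $\nu=\mu/\omega$, the penalty equation of [15] reads

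$$
A_\tau u_\nu+b_\tau=\nu./u_\nu,\qquad u_\nu>0. \tag{10}
$$

Its unique solution is the minimizer of $F_C(v)+\tau F_W(v)-\nu\sum_i\log v_i$. From (6) and (10) we get

$$
\alpha\|u_\nu-u\|_2^2\le(u_\nu-u)^\top(\nu./u_\nu-\sigma)\le n\nu, \tag{11}
$$

which is the estimate of [15]. A first improvement follows from Theorem 3.1 and the classical argument of [2].

**Theorem 4.1.** *Let $b_W\notin\mathcal H$ and $\theta\in\{0,1/2\}$. For all but finitely many $\lambda\in(0,1]$,*

$$
\|x_\mu(\lambda)-x^*(\lambda)\|_2=O(\mu)\qquad\text{as }\mu\to+0,
$$

*with a constant depending on $\lambda$ and the data. In particular, this holds if $b_W>0$ and the off-diagonal entries of $A_C$ and $A_W$ are non-positive.*

*Proof.* By Theorem 3.1 we may assume $u+\sigma>0$. The map $\Psi(v)=\operatorname{diag}(v)(A_\tau v+b_\tau)$ satisfies $\Psi(u)=0$ and $\Psi(u_\nu)=\nu e$. If $S$ is the support of $u$, the Jacobian of $\Psi$ at $u$ is block triangular, with the non-singular diagonal blocks $\operatorname{diag}(u_S)(A_\tau)_{SS}$ and $\operatorname{diag}(\sigma_{S^c})$. Since $u_\nu\to u$ by (11), the inverse function theorem gives the result. ∎

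To obtain uniform constants, we pass from (6) to (10) through problems with truncated penalties. For $0<a\le c$ and $t\ge0$ let

$$
\beta_{a,c}(t)=\Big(\frac{\nu}{\max\{t,a\}}-\frac\nu c\Big)_+,\qquad P_{a,c}(t)=\int_t^\infty\beta_{a,c}(t')\,dt'.
$$

The function $\beta_{a,c}$ is continuous and non-increasing. Thus $P_{a,c}$ is convex, and direct integration gives

$$
0\le P_{a,c}\le P_{a,c}(0)=\nu\log(c/a). \tag{12}
$$

Let $v_{a,c}$ be the minimizer of $F_C(v)+\tau F_W(v)+\sum_iP_{a,c}(v_i)$ over $v\ge0$. It is the vector $v\ge0$ characterized by

$$
(A_\tau v+b_\tau)_i\ge\beta_{a,c}(v_i),\quad\text{with equality if }v_i>0. \tag{13}
$$

In particular $v_{a,a}=u$.

**Lemma 4.2.** *Assume (A2), and let $0<a'\le a\le c\le c'$.*

1. *We have $u\le v_{a,c}\le u_\nu$, and $u_\nu$ is non-decreasing in $\nu$.*
2. *We have $0\le v_{a',c}-v_{a,c}\le ae$.*
3. *The vector $z=v_{a,c'}-v_{a,c}$ is non-negative, and $(A_\tau z)_i\le\nu/c$ whenever $z_i>0$.*
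4. *We have $v_{a,c}\to u_\nu$ as $a\to0$ and $c\to\infty$.*
5. *For fixed $\nu$, $a$ and $c$,*

$$
\int_0^\infty|v_{a,c}-u|_1\,d\tau\le\frac\nu g\log\frac ca. \tag{14}
$$

*Proof.* Let $v$ and $\tilde v$ satisfy (13) with non-increasing penalties $\beta\le\tilde\beta$, where the penalties $0$ and $\nu/t$ are allowed. If $v_i>\tilde v_i$, then $v_i>0$ and

$$
(A_\tau(v-\tilde v))_i\le\beta(v_i)-\tilde\beta(\tilde v_i)\le0 .
$$

Lemma 2.1 gives $v\le\tilde v$. This proves part 1 and the lower bounds in parts 2 and 3.

Now put $v=v_{a,c}$ and $v'=v_{a',c}$. If $v'_i-v_i>a$, then $v_i'>a$, and so $\beta_{a',c}(v'_i)=\beta_{a,c}(v'_i)\le\beta_{a,c}(v_i)$. Thus $(A_\tau(v'-v))_i\le0$, and Lemma 2.1 with $t=a$ gives part 2. Part 3 follows from (13) and $\beta_{a,c'}(v_i+z_i)\le\beta_{a,c}(v_i)+\nu/c$.

When $ae\le u_\nu\le ce$, the gradient of the truncated objective at $u_\nu$ is $(\nu/c)e$. Strong convexity then gives $|u_\nu-v_{a,c}|_2\le\nu/(\alpha c)$, which proves part 4.

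For part 5 we use the envelope formula (see, e.g., [8]). Let $V(\tau)$ and $V_0(\tau)$ be the minimum values attained by $v(\tau)=v_{a,c}$ and $u(\tau)$ in their respective problems. By minimality, $V(\tau')-V(\tau)$ lies between $(\tau'-\tau)F_W(v(\tau'))$ and $(\tau'-\tau)F_W(v(\tau))$. The minimizers are continuous in $\tau$ by strong convexity. Hence $V'=F_W(v)$, and likewise $V_0'=F_W(u)$.

By part 1, (6) and (13), the vector $w=v-u$ satisfies the hypotheses of Theorem 3.2. Therefore

$$
g\|v-u\|_1\le(V-V_0)'.
$$

By (12), $0\le V-V_0\le n\nu\log(c/a)$ for every $\tau$. Integration gives (14). ∎

To state the main result, we define, for $0<\mu\le1$,

$$
m=\min\{n,\ \mu^{-d/(2d+2)}\},\qquad L=1+\log\frac1{m^{2+2/d}\mu}\ \ge1. \tag{15}
$$

**Theorem 4.3.** *Assume (A1) and (A2), and let $\theta\in\{0,1/2\}$. For every $\mu>0$,*

$$
\mathcal E_1(\mu)\le C_\theta\,\frac\mu g\Big(2+\log^+\frac{g^2}{\alpha\mu}\Big), \tag{16}
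$$

$$
\mathcal E_2(\mu)\le C\,\alpha^{-1/4}g^{-1/2}\mu^{3/4}, \tag{17}
$$

*where $C_0=1$, $C_{1/2}=5$ and $C$ is an absolute constant. If $A_C$ also satisfies $FK(d,\gamma)$, then for $1<q\le\infty$ and $0<\mu\le1$,*

$$
\mathcal E_q(\mu)\le C'\,m^{1-1/q}\mu L\le C''\mu^{1-\frac d{2d+2}\left(1-\frac1q\right)}, \tag{18}
$$

*where $C'$ and $C''$ depend only on $d$, $q$, $\gamma$ and $g$.*

*Proof.* Let $\langle\cdot\rangle_k$ denote the mean over $\tau\in T_k=[2^k-1,2^{k+1}-1]$, $k\ge0$. When $\theta=0$, we have $\mathcal E_q=\langle|u_\mu-u|_q\rangle_0$. When $\theta=1/2$, we have $\lambda=1/(1+\tau)$, so that $|d\lambda/d\tau|\le4^{-k}$ and $\mu/\omega\le\nu_k:=2^{k+1}\mu$ on $T_k$. By part 1 of Lemma 4.2, in both cases

$$
\mathcal E_q(\mu)\le\sum_{k\ge0}2^{-k}\langle|u_{\nu_k}-u|_q\rangle_k. \tag{19}
$$

Fix $k$ and $\nu$, and put $\eta=\nu/(2^kg)$. Note that $\eta=2\mu/g$ when $\nu=\nu_k$.

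We first prove (16). Split $v_{a',c'}-u$ at $v_{a,c}$ and $v_{a',c}$, apply Lemma 4.2 and (4), and let $a'\to0$ and $c'\to\infty$. This gives

$$
\langle|u_\nu-u|_1\rangle_k\le\eta\log\frac ca+a+\frac\nu{\alpha c}.
$$

Choose $a=\eta$ and $c=\nu/(\alpha\eta)$ if $\alpha\eta^2\le\nu$, and $a=c=\sqrt{\nu/\alpha}$ otherwise. Then

$$
\langle|u_\nu-u|_1\rangle_k\le\eta\Big(2+\log^+\frac{\nu}{\alpha\eta^2}\Big).
$$

With $k=0$ and $\nu=\mu$, this is (16) for $\theta=0$. With $\nu=\nu_k$, the argument of the logarithm is $2^{k-1}g^2/(\alpha\mu)$. The sum in (19) is then at most $\frac{2\mu}g\big(4+\log2+2\log^+\frac{g^2}{\alpha\mu}\big)$, which gives (16) for $\theta=1/2$.

For the other two estimates we take $\nu=\nu_k$ and remove the truncation one scale at a time. Let $a_j=2^{-j}a$ and $c_j=2^jc$, and put

$$
y^j=v_{a_{j+1},c_j}-v_{a_j,c_j},\qquad z^j=v_{a_{j+1},c_{j+1}}-v_{a_{j+1},c_j}.
$$

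By Lemma 4.2, these vectors are non-negative and

$$
u_\nu-u=(v_{a,c}-u)+\sum_{j\ge0}(y^j+z^j). \tag{20}
$$

Moreover, $|y^j|_\infty\le2^{-j}a$, and Lemma 2.4 applies to $A_\tau$ and $z^j$ with $\kappa=2^{-j}\nu/c$. Since $y^j+z^j\le v_{a_{j+1},c_{j+1}}-u$, it follows from (14) that

$$
\langle|y^j|_1+|z^j|_1\rangle_k\le\eta_j:=\frac{2\mu}g\log\frac{4^{j+1}c}a .
$$

To prove (17), take $a=c=\sqrt{\nu/\alpha}$. The first term in (20) vanishes. By (4) and Jensen's inequality, both $\langle|y^j|_2\rangle_k$ and $\langle|z^j|_2\rangle_k$ are at most $(2^{-j}a\eta_j)^{1/2}$. Summing over $j$, we obtain

$$
\langle|u_\nu-u|_2\rangle_k\le C\,2^{k/4}\alpha^{-1/4}g^{-1/2}\mu^{3/4},
$$

and (19) gives (17).

To prove (18), take $a=m\mu$ and $c=m^{-1/\delta}=m^{-1-2/d}$. From now on $C$ may depend on $d$, $q$, $\gamma$ and $g$. We have $a\le c$, $L=1+\log(c/a)$ and $\eta_j\le C(j+1)\mu L$. Put $s=1-1/q>0$, so that $|y|_q\le|y|_1^{1-s}|y|_\infty^s$. The matrix $A_\tau\succeq A_C$ satisfies $FK(d,\gamma)$. Thus (5) and Jensen's inequality give

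$$
\begin{aligned}
\langle|y^j|_q\rangle_k&\le\eta_j^{1-s}(2^{-j}m\mu)^s\le C(j+1)2^{-js}\,m^s\mu L,\\
\langle|z^j|_q\rangle_k&\le C\eta_j^{1-\delta s}(2^{k-j}\mu/c)^{\delta s}\le C(j+1)2^{(k-j)\delta s}\,m^s\mu L.
\end{aligned}
$$

If $m<n$, then $a=c$ and the first term in (20) vanishes. If $m=n$, then $|y|_q\le n^s|y|_1$ and (14) give $\langle|v_{a,c}-u|_q\rangle_k\le Cm^s\mu L$. Summation over $j$ now yields

$$
\langle|u_\nu-u|_q\rangle_k\le C\,2^{k\delta s}m^s\mu L .
$$

As $\delta s<1$, the first inequality in (18) follows from (19).

Finally, let $X=c/a\ge1$. Then $m=(\mu X)^{-d/(2d+2)}$ and $L=1+\log X$. The second inequality in (18) holds because $X^{-sd/(2d+2)}(1+\log X)$ is bounded for $X\ge1$. ∎

Theorem 4.3 also controls most individual weights, simultaneously for all $\mu$. Suppose $\mathcal E_q(\mu)\le C\mu^r$, as in (17) or (18), and let $0<\zeta<1$. Apply Markov's inequality at $\mu=2^{-l}$, $l\ge0$, with an exceptional set of measure at most $\zeta/(2(l+1)^2)$. Since the error is monotone in $\mu$, outside one set of weights of measure at most $\zeta$ we have

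$$
|x_\mu(\lambda)-x^*(\lambda)|_q\le4C\zeta^{-1}\mu^r\big(1+\log_2(1/\mu)\big)^2\qquad\text{for all }0<\mu\le1 .
$$

## 5. Test problems

The problems below are treated analytically. In each of them the load ranges over the box $[b_C-b_W,b_C+b_W]$. The matrix ranges independently over $A_C+tA_W$, $|t|\le1$, and (A1) holds. We write $w=u_\nu-u$. For $\tau\in[0,1]$ and either value of $\theta$, we have $\nu\ge\mu$ and $|d\lambda/d\tau|\ge1/4$.

**Test 1 (sharpness of (16) and (17)).** Let $\theta=0$, $A_C=I$, $A_W=0$, $b_W=e$ and $(b_C)_i=-t_i$, so that $\alpha=g=1$. Solving the scalar equations gives

$$
w_i=\tfrac12\Big(\sqrt{(\tau-t_i)^2+4\mu}-|\tau-t_i|\Big)\ge\frac\mu{|\tau-t_i|+\sqrt\mu}.
$$

If all $t_i=1/2$, then $\mathcal E_1(\mu)\ge\mu\log(1/(4\mu))$. Thus (16) is sharp, including its leading constant when $\theta=0$. In addition, equality holds in (11) at $\lambda=1/2$, so exceptional weights do occur.

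If instead $t_i=i/n$, $\mu\le1$ and $n\ge2/\sqrt\mu$, then for each $\tau\in[0,1]$ at least $n\sqrt\mu/2$ indices satisfy $|\tau-t_i|\le\sqrt\mu$. For these indices $w_i\ge\sqrt\mu/2$. Hence $\mathcal E_2(\mu)\ge\mu^{3/4}/3$, and (17) is sharp among bounds independent of $n$. For $\theta=1/2$ the same lower bounds hold with an extra factor $1/4$.

**Test 2 (sharpness of (18)).** Let $A_C=-\Delta_h$, $A_W=0$ and $b_W=e$. We show that, whenever $m\ge20^d$, there is a vector $b_C$, bounded in terms of $d$ only, such that

$$
\mathcal E_q(\mu)\ge c_d\,m^{1-1/q}\mu L,\qquad1<q\le\infty, \tag{21}
$$

where $c_d>0$ depends only on $d$.

Let $r$ be the least multiple of $h$ with $r\ge m^{-1/d}$. Since $h<m^{-1/d}$, we have $r\le2m^{-1/d}\le1/10$. Place $K=\lfloor1/(10r)\rfloor^d$ disjoint open cubes of side $10r$ in $(0,1)^d$, centered at mesh nodes $\xi^1,\dots,\xi^K$. Then $(20r)^{-d}\le K\le r^{-d}$. Let $Q_j$ be the set of nodes with $\|\xi-\xi^j\|_\infty<r$, and put $t_j=(j-1)/K$.

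Fix a non-negative $\chi\in C_c^\infty((-4,4)^d)$ equal to $16d-\|\xi\|_2^2$ on $[-2,2]^d$, and put $\chi_j(\xi)=r^2\chi((\xi-\xi^j)/r)$. Then $-\Delta_h\chi_j$ equals $2d$ on $Q_j$ and vanishes outside the $j$th cube. Its modulus is bounded by a constant $C_*$ depending only on $d$. Define

$$
b_C=-t_j\ \text{ on }Q_j,\qquad b_C=C_*\ \text{ at all other nodes}.
$$

For $\tau\in[0,1]$, the vector $\bar u=\sum_{t_j>\tau}\chi_j\ge0$ satisfies $A_C\bar u+b_\tau\ge0$. Lemma 2.1 gives $u\le\bar u$. In particular, $u=0$ on $Q_j$ when $\tau>t_j$.

For such $\tau$, let $\varphi_j(\xi)=\prod_l\cos\big(\pi(\xi_l-\xi^j_l)/(2r)\big)$ on $Q_j$ and $\varphi_j=0$ elsewhere, and put

$$
\zeta=\frac1{6d}\min\Big\{r\sqrt\mu,\ \frac\mu{\tau-t_j}\Big\}.
$$

On $Q_j$ we have $-\Delta_h(\zeta\varphi_j)+b_\tau\le3d\zeta/r^2+\tau-t_j\le\mu/\zeta$. At any node where $\zeta\varphi_j>u_\nu$, we have $\mu/\zeta\le\nu/u_\nu$. Lemma 2.1 applied to $\zeta\varphi_j-u_\nu$ therefore gives $u_\nu\ge\zeta\varphi_j$.

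Since $\varphi_j\ge2^{-d/2}$ at no fewer than $(r/h)^d$ nodes, it follows that $|w|_q\ge2^{-d/2}r^{d/q}\zeta$. By (15), $r^{d+1}\ge\sqrt\mu$ and

$$
6d\int_{t_j}^{t_j+r^d}\zeta\,d\tau=\mu\Big(1+\log\frac{r^{d+1}}{\sqrt\mu}\Big)\ge\frac{\mu L}2 .
$$

The $K$ intervals of integration lie in $[0,1]$ and do not overlap. Adding their contributions proves (21).

**Test 3 (the sign condition).** Let

$$
A_C=\begin{pmatrix}2&1\\1&2\end{pmatrix},\qquad A_W=0,\qquad b_W=\begin{pmatrix}2\\1\end{pmatrix},\qquad b_C=-2b_W .
$$

For every $\tau\in[0,1]$ we have $u=(2-\tau,0)^\top$ and $\sigma=0$. The second equation in (10) gives $\mu\le\nu=w_2(A_Cw)_2\le3\|w\|_2^2$. The rate is thus $\sqrt\mu$ on a whole interval of weights. Without the sign condition on the off-diagonal entries, $b_W>0$ does not suffice in Theorem 4.1 or in Theorem 4.3.

**Test 4 (the dominance condition).** Let

$$
A_C=\begin{pmatrix}4&-2\\-2&4\end{pmatrix},\qquad A_W=\begin{pmatrix}1&-1\\-1&1\end{pmatrix},\qquad b_C=\begin{pmatrix}6\\-12\end{pmatrix},\qquad b_W=e .
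$$

All of (A2) except (7) holds, with $\rho=0$ and $\varepsilon=1/2$. For $\tau\in[0,1]$ we find

$$
u=\Big(0,\ \frac{12-\tau}{4+\tau}\Big)^\top,\qquad\sigma_1=\frac{2\tau^2}{4+\tau}.
$$

Lemma 2.1 gives $w\ge0$, and the first equation in (10) then gives $\mu\le5w_1^2+\tau^2w_1/2$. Hence $w_1\ge\sqrt\mu/3$ for $\tau\le\mu^{1/4}\le1$, and $\mathcal E_1(\mu)\ge\mu^{3/4}/24$. So the rate in (16) can fail if (7) is weakened to $b_W>0$, although Theorem 4.1 still applies.

## 6. Conclusions

Under (A1), and for load widths outside finitely many hyperplanes, the interior penalty method converges at first order for all but finitely many Pareto weights. Under (A1) and (A2), we have found the sharp order of its error averaged over the weights. This order is $\mu\log(1/\mu)$ in the normalized $1$-norm and $\mu^{3/4}$ in the normalized $2$-norm. For finite difference problems it is $m^{1-1/q}\mu L$ in the normalized $q$-norm, $q>1$.

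Two restrictions remain. Extremal coefficients which vary with $x$, as in the numerical experiments of [15], are not covered. Also, although some dominance condition is necessary by Test 4, we have not determined whether the logarithmic factor in (7) can be removed.
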